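\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rss}{\rho^{\star\star}}

\title{Information-Enriched Selection of Stationary Autoregressions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main theorem of Arnold and Reinschl\"ussel [arXiv:2402.16580], which determines the limiting probability that their information-enriched adaptive Lasso mistakes a stationary series for a unit root process. This mistake occurs exactly when the explained variation of the Dickey--Fuller regression does not exceed a rescaled penalty. Completing a square turns the first quantity into a single sample mean. Conditioning on the simulated random walks turns the second into a function of linear statistics. One elementary $L^2$ estimate then reduces both to textbook central limit theorems. The proof needs no functional limit theory, no delta method and no weighted summability. It also supplies a lower bound on the enriching statistic and the non-degeneracy of the knife-edge limit, which the original argument uses without proof.
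\end{abstract}

\section{Introduction}

Penalised least squares offers a way to decide on a unit root without a pre-test. Zou (2006) introduces the adaptive Lasso, in which a preliminary estimate sets the penalty on each coefficient. P\"otscher and Schneider (2009) derive its selection probabilities from the explicit thresholding form that it takes for orthogonal regressors, and Reichold and Schneider (2025) carry this analysis over to cointegrating regressions. Kock (2016) applies the estimator to Dickey--Fuller regressions, where discarding the lagged level amounts to declaring a unit root. In a sample of size $T$, his estimator detects stationarity for tuning parameters $\lambda$ of smaller order than $T$.

Arnold and Reinschl\"ussel (2024a), henceforth A\&R, multiply the weight of the lagged level by a simulated quantile range due to Herwartz and Siedenburg (2010). They call the outcome the adaptive Lasso with information enrichment (ALIE). Their main result, Theorem~2, moves the critical order of $\lambda$ from $T$ to $T^2$ and describes what happens at that order. Arnold and Reinschl\"ussel (2024b) use the same weight in bootstrap unit root tests.

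The only proof of this theorem that we know is the original one. It splits the selection criterion into a term driven by the least squares (OLS) estimator and a term driven by the sample variance. Each term receives its own central limit theorem (CLT), taken from Phillips and Solo (1992), and its own application of the delta method. This takes three auxiliary lemmas, one of which verifies a weighted summability condition. A fourth lemma bounds the quantile range by means of unit root asymptotics.

We do not split the criterion. Up to an error of order $1/T$, the explained variation is the mean of one stationary sequence. After removing lags, this sequence is a martingale difference sequence, and a comparison of two signs shows that its variance is positive. The same removal of lags gives the exact order of the quantile range, once the simulated walks are viewed as fixed continuous functions. The theorem then follows in a few lines.

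The devices we combine are classical. The thresholding criterion is the one used by Kock (2016) and A\&R. Reducing statistics of a linear process to its innovations is the method of Hannan and Heyde (1972) and Phillips and Solo (1992), and our equation \eqref{eq:quad} is a form of the CLT for sample autocovariances, cf.\ Brockwell and Davis (1991, Section~7.3). Mixed Gaussian limits under independent integrated regressors are also well known, see Park and Phillips (1988) and, for the conditional viewpoint, Cavaliere and Georgiev (2020). We prove what we need of these facts directly.

Section~\ref{sec:model} defines the model and the estimator. Section~\ref{sec:results} states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the proofs.

Regarding notation, $\pto$ and $\dto$ stand for convergence in probability and in distribution as $T\to\infty$. For a deterministic sequence, $\lambda=\Theta(T^a)$ means that $\lambda/T^a$ eventually stays in a compact subset of $(0,\infty)$. Sums over $t$ run from $1$ to $T$, and integrals are over $[0,1]$.

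\section{Selecting the lagged level using the adaptive Lasso}
\label{sec:model}

Let $y_t$ be the stationary solution of
\begin{equation}
\Delta y_t=\rho^\star y_{t-1}+u_t,\qquad \rho^\star\in(-2,0).
\label{eq:dgp}
\end{equation}
Other initial values are covered by Remark~\ref{rem:init}. The assumptions are those of A\&R.

\begin{assum}[Errors]\label{as:err}
We have $u_t=\phi(L)\varepsilon_t=\sum_{j\ge0}\phi_j\varepsilon_{t-j}$, where $\phi_0=1$, $\sum_j j|\phi_j|<\infty$, and $\phi$ has no zero in the closed unit disc. The $\varepsilon_t$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and finite fourth moment.
\end{assum}

Put $B(z):=\phi(z)/(1-(1+\rho^\star)z)=\sum_{j\geq 0} b_jz^j$. This is a product of two power series with absolutely summable coefficients, so
\begin{equation}
y_t=\sum_{j\ge0}b_j\varepsilon_{t-j},\qquad b_0=1,\qquad \sum_{j\ge0}|b_j|<\infty,\qquad B(1)\neq0 .
\label{eq:ma}
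\end{equation}
No other property of the coefficients will be used.

\begin{assum}[Simulation]\label{as:sim}
The random walks $q_t^{(1)},\dots,q_t^{(R)}$ start at zero and have i.i.d.\ $N(0,\sigma_\nu^2)$ increments, $\sigma_\nu>0$. They are independent of each other and of the data. The estimator $\widehat\omega$ is computed from the data and satisfies $\widehat\omega\pto\omega:=\sigma|\phi(1)|$.
\end{assum}

Regressing $y_t/\widehat\omega$ on each walk gives the slopes and their quantile range,
\[
\widehat\zeta^{(i)}:=\frac{\sum_t q_t^{(i)}y_t}{\widehat\omega\sum_t (q_t^{(i)})^2},
\qquad
J_\alpha:=Q\bigl(\widehat\zeta^{(1)},\dots,\widehat\zeta^{(R)}\bigr),\qquad\alpha\in(0,1).
\]
Here $Q$ is the distance between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of its arguments. The quantiles may be order statistics or linear interpolations of them. They must sit at different ranks, since otherwise $J_\alpha\equiv0$ and nothing is penalised. Thus $Q$ is continuous, satisfies $Q(sz)=sQ(z)$ for $s>0$, and is positive when its arguments are distinct. The number $R$ is fixed, but see Remark~\ref{rem:R}.

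The OLS estimator in \eqref{eq:dgp} is $\widehat\rho:=A_T/V_T$, where $A_T:=T^{-1}\sum_t y_{t-1}\Delta y_t$ and $V_T:=T^{-1}\sum_t y_{t-1}^2$. The ALIE estimator $\widehat\rho_\lambda$ minimises
\begin{equation}
\Psi(\rho):=\sum_t(\Delta y_t-\rho y_{t-1})^2+2\lambda\breve w_1|\rho|,
\qquad \breve w_1:=J_\alpha/|\widehat\rho|.
\label{eq:loss}
\end{equation}

\section{Selection under information enrichment}
\label{sec:results}

We will see that $\widehat\rho_\lambda=0$ exactly when $S_T\le C_T$, where
\[
S_T:=\widehat\rho^{\,2}V_T\qquad\text{and}\qquad C_T:=\lambda J_\alpha/T
\]
are the explained variation and the rescaled penalty. Assumptions~\ref{as:err} and~\ref{as:sim} are in force from now on.

\subsection{The penalty and the explained variation}

\begin{lem}[Exact order of $J_\alpha$]\label{lem:J}
$TJ_\alpha\dto\mathcal J$ for a random variable with $\Pp(0<\mathcal J<\infty)=1$.
\end{lem}
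\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

For the explained variation, define
\[
v:=\E(y_{t-1}^2),\qquad \rss:=\E(y_{t-1}\Delta y_t)/v,\qquad c^\star:=(\rss)^2v .
\]

\begin{lem}[Explained variation]\label{lem:S}
We have $V_T\pto v$, $\widehat\rho\pto\rss<0$, and $\sqrt T(S_T-c^\star)\dto N(0,\tau^2)$ for some $\tau^2>0$.
\end{lem}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\subsection{Asymptotics of the selection probability}

At the critical order of $\lambda$, A\&R condition on a realisation $c$ of the weak limit $\mathcal C$ of $C_T$. A weak limit need not be defined on the same space as the data, so this notation calls for a definition. We use the one in their proof: $\Pp(\widehat\rho_\lambda=0\mid\mathcal C=c)$ is the probability of a zero estimate when $\lambda J_\alpha/T$ is replaced by $c$ in \eqref{eq:loss}. Section~\ref{sec:cond} shows that conditioning on observable events leads to the same limits.

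\begin{thm}[A\&R, Theorem 2]\label{thm:main}
Let $\lambda=\Theta(T^{1+\kappa})$ with $\kappa\in\mathbb R$.
\begin{enumerate}
\item If $\kappa<1$, then $\Pp(\widehat\rho_\lambda=0)\to0$.
\item If $\kappa=1$ and $C_T\dto\mathcal C$, then $\Pp(\widehat\rho_\lambda=0\mid\mathcal C=c)$ converges to
\begin{enumerate}
\item $0$ if $0\le c<c^\star$,
\item $F(0)=1/2$ if $c=c^\star$, where $F$ is the distribution function of the centred Gaussian limit of $U_T:=\sqrt T\bigl(|\widehat\rho|-\sqrt{c^\star/V_T}\bigr)$,
\item $1$ if $c>c^\star$.
\end{enumerate}
\item If $\kappa>1$, then $\Pp(\widehat\rho_\lambda=0)\to1$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

The function $F$ is that of A\&R. They write $U_T$ as the sum of $\sqrt T(|\widehat\rho|-|\rss|)$ and $\sqrt T(|\rss|-\sqrt{c^\star/V_T})$ and so describe its limit as a sum of two centred Gaussians. That route requires joint convergence of the two terms, and the value $1/2$ requires that their limits do not cancel. Working with $S_T$ removes the first issue, and $\tau^2>0$ settles the second. Similarly, the bound $J_\alpha=O_p(T^{-1})$ proved by A\&R suffices for part~1, but part~3 needs the lower bound contained in Lemma~\ref{lem:J}.

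The next two remarks and Section~\ref{sec:cond} are supplements. The proof of Theorem~\ref{thm:main} does not use them.

\begin{rem}\label{rem:init}
Any other solution of \eqref{eq:dgp} differs from the stationary one by $(1+\rho^\star)^tD$ for a random variable $D$. Almost surely, this changes $A_T$ and $V_T$ by $O(T^{-1})$ and the numerator in \eqref{eq:zeta} by $O(T^{-1/2})$. All results therefore persist, with moments referring to the stationary solution.
\end{rem}

\begin{rem}\label{rem:R}
Theorem~\ref{thm:main} also holds if $R\to\infty$ with $T$. For large $R$, the event $TJ_\alpha>2M$ forces $T|\widehat\zeta^{(i)}|>M$ for a share of at least $\alpha/3$ of the indices. The event $TJ_\alpha<\delta$ forces $T|\widehat\zeta^{(i)}-\widehat\zeta^{(k)}|<\delta$ for a share of at least $(1-\alpha)^2/2$ of the pairs $i\ne k$. By Markov's inequality and exchangeability, these events have probabilities at most
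\[
\frac3\alpha\,\Pp\bigl(T|\widehat\zeta^{(1)}|>M\bigr)
\qquad\text{and}\qquad
\frac2{(1-\alpha)^2}\,\Pp\bigl(T|\widehat\zeta^{(1)}-\widehat\zeta^{(2)}|<\delta\bigr).
\]
The limit \eqref{eq:xi} for two walks now shows that $TJ_\alpha$ and its reciprocal are $O_p(1)$. The proof of the theorem uses nothing else about $J_\alpha$.
\end{rem}

\subsection{Conditioning on the observed penalty}
\label{sec:cond}

\begin{prop}[Critical tuning]\label{prop:cond}
In the setting of part~2 of Theorem~\ref{thm:main}, we have $\Pp(\widehat\rho_\lambda=0)\to\Pp(\mathcal C\ge c^\star)\in(0,1)$. Moreover,
\[
\lim_{\eta\downarrow0}\,\lim_{T\to\infty}\Pp\bigl(\widehat\rho_\lambda=0\bigm| |C_T-c|<\eta\bigr)
\]
equals $0$, $1/2$ and $1$ in cases (a), (b) and (c), respectively.
\end{prop}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\section{Conclusion}
\label{sec:conc}

In the stationary model \eqref{eq:dgp}, ALIE compares two numbers. The explained variation tends to $c^\star>0$ with non-degenerate Gaussian fluctuations, and the rescaled penalty has exact order $\lambda/T^2$. These two facts give every case of the theorem of A\&R, and both follow from one lemma on removing lags.

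Since only \eqref{eq:ma} is used, the conditions on $\phi$ in Assumption~\ref{as:err} can be weakened to $\phi_0=1$, $\sum_j|\phi_j|<\infty$ and $\phi(1)\ne0$. We have not treated regressions with lagged differences. There the threshold for the lagged level depends on the other active regressors, and it would be useful to have an equally direct analysis of that case.

\appendix
\numberwithin{equation}{section}
\section{Proofs}
\label{sec:proofs}

We begin with an auxiliary lemma and then prove the results in the order in which they were stated. Two textbook CLTs are used.
\begin{itemize}
\item[(L)] If $g$ is continuous on $[0,1]$, then $T^{-1/2}\sum_t g(t/T)\varepsilon_t\dto N(0,\sigma^2\int g^2)$. This is Lyapunov's CLT, as the fourth moments of the summands add up to $O(T^{-1})$.
\item[(M)] If $m_t$ is a stationary ergodic martingale difference sequence with finite variance, then $T^{-1/2}\sum_t m_t\dto N(0,\E m_1^2)$ (Billingsley, 1961; Ibragimov, 1963).
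\end{itemize}

\begin{lem}[Removing lags]\label{lem:lag}
For each $n$ in a countable set, let $(e_{n,t})_{t\in\mathbb Z}$ be centred and uncorrelated with variances at most $K^2$, and let $l_n\ge0$ be an integer. If $\sum_n|a_n|<\infty$ and $g$ is continuous on $[0,1]$, then
\[
T^{-1/2}\sum_t g(t/T)\sum_n a_n\,(e_{n,t-l_n}-e_{n,t})\to0\quad\text{in }L^2 .
\]
\end{lem}

\begin{proof}[\bfseries Proof]
Put $D_{n,T}:=T^{-1/2}\sum_t g(t/T)(e_{n,t-l_n}-e_{n,t})$, so that $\|D_{n,T}\|_2\le2K\|g\|_\infty$. For fixed $n$ and $T>l_n$, collecting the coefficient of each $e_{n,t}$ gives
\[
\E D_{n,T}^2\le K^2\Bigl(\frac{2l_n}{T}\|g\|_\infty^2+\sup_{|s-s'|\le l_n/T}|g(s)-g(s')|^2\Bigr)\to0 .
\]
Hence $\sum_n|a_n|\,\|D_{n,T}\|_2\to0$ by dominated convergence.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:J}]
A Gaussian random walk is a sampled Brownian motion. Without changing the joint law for any given $T$, we may thus take $q_t^{(i)}=\sigma_\nu\sqrt T\,W_i(t/T)$, where $W=(W_1,\dots,W_R)$ is a standard Brownian motion independent of the data. Then
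\begin{equation}
T\widehat\zeta^{(i)}=\frac{T^{-1/2}\sum_t W_i(t/T)\,y_t}{\widehat\omega\,\sigma_\nu\,T^{-1}\sum_t W_i(t/T)^2}.
\label{eq:zeta}
\end{equation}
Almost surely the $W_i$ are continuous and linearly independent, the latter because the matrix $(W_i(k/R))_{i,k\le R}$ has a Lebesgue density. Condition on such a path $W$.

The denominator in \eqref{eq:zeta} tends in probability to $\omega\sigma_\nu\int W_i^2>0$. For any linear combination $g$ of the $W_i$, equation \eqref{eq:ma}, Lemma~\ref{lem:lag} and (L) give
\[
T^{-1/2}\sum_t g(t/T)y_t=B(1)\,T^{-1/2}\sum_t g(t/T)\varepsilon_t+o_p(1)\dto N\Bigl(0,\sigma^2B(1)^2\!\int g^2\Bigr).
\]
The variance is positive unless the combination is trivial. By the Cram\'er--Wold device, conditionally on $W$,
\begin{equation}
T\bigl(\widehat\zeta^{(1)},\dots,\widehat\zeta^{(R)}\bigr)\dto\xi,\qquad \xi\mid W\sim N(0,\Sigma_W),\quad \Sigma_W\text{ non-singular}.
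\label{eq:xi}
\end{equation}
By bounded convergence, this also holds unconditionally. The coordinates of $\xi$ are almost surely distinct, so $TJ_\alpha\dto\mathcal J:=Q(\xi)\in(0,\infty)$.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:S}]
Let $x_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$ and $x_t'=\sum_{k\ge0}a_k'\varepsilon_{t-k}$ have absolutely summable coefficients. For $h\ge0$, put
\[
e_{h,t}:=\varepsilon_t\varepsilon_{t-h}-\E(\varepsilon_t\varepsilon_{t-h}),\qquad d_h:=\sum_{|j-k|=h}a_ja_k' .
\]
The $e_{h,t}$ are martingale differences in $t$ and uncorrelated across $h$. Their variance is at most $\E\varepsilon_t^4$ and equals $\sigma^4$ for $h\ge1$. We have
\[
x_tx_t'-\E(x_tx_t')=\sum_{j,k}a_ja_k'\,e_{|j-k|,\,t-\min(j,k)} .
\]
Removing the lags $\min(j,k)$ leaves $m_t:=\sum_h d_he_{h,t}$. This is a martingale difference sequence, and it is stationary and ergodic as a fixed function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. Lemma~\ref{lem:lag} with $g=1$ and (M) yield
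\begin{equation}
T^{-1/2}\sum_t\bigl(x_tx_t'-\E(x_tx_t')\bigr)\dto N(0,\E m_1^2),\qquad \E m_1^2\ge\sigma^4\sum_{h\ge1}d_h^2 .
\label{eq:quad}
\end{equation}

Write $r:=\rss$. By \eqref{eq:quad}, $V_T$ and $A_T$ are within $O_p(T^{-1/2})$ of their means $v>0$ and $rv$, so $\widehat\rho-r=O_p(T^{-1/2})$. Stationarity and $b_0=1$ give $2rv=-\E[(\Delta y_t)^2]\le-\sigma^2$. Hence $r<0$ and $c^\star>0$.

Now choose $x_t=ry_{t-1}$ and $x_t'=2\Delta y_t-ry_{t-1}$, for which $\E(x_tx_t')=c^\star$. Completing the square,
\[
S_T=2rA_T-r^2V_T+(\widehat\rho-r)^2V_T=T^{-1}\sum_t x_tx_t'+O_p(T^{-1}).
\]
So \eqref{eq:quad} gives the asserted limit with $\tau^2=\E m_1^2$. Finally, the coefficients of $\Delta y_t$ sum to zero, whence
\[
\sum_{h\ge0}d_h=\Bigl(\sum_ja_j\Bigr)\Bigl(\sum_ka_k'\Bigr)=-r^2B(1)^2\le0,
\qquad\text{whereas}\qquad d_0=c^\star/\sigma^2>0 .
\]
Thus $d_h\neq0$ for some $h\ge1$, and $\tau^2>0$.
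\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
We work on the event that $V_T$, $\widehat\rho$ and $\widehat\omega$ are non-zero, whose probability tends to one. There $\Psi$ is strictly convex, and
\[
T^{-1}\bigl(\Psi(\rho)-\Psi(0)\bigr)=V_T\rho^2-2A_T\rho+2C_T|\rho|/|\widehat\rho|
\]
is non-negative for all $\rho$ exactly when $|A_T|\le C_T/|\widehat\rho|$. Since $|A_T\widehat\rho|=S_T$,
\begin{equation}
\widehat\rho_\lambda=0\iff S_T\le C_T=\frac{\lambda}{T^2}\cdot TJ_\alpha .
\label{eq:crit}
\end{equation}
By Lemma~\ref{lem:S}, $S_T\pto c^\star\in(0,\infty)$. By Lemma~\ref{lem:J}, $C_T\pto0$ if $\kappa<1$ and $C_T\pto\infty$ if $\kappa>1$. This proves parts~1 and~3.

The probability in part~2 is $\Pp(S_T\le c)+o(1)$. By Lemma~\ref{lem:S}, it tends to $0$ for $c<c^\star$, to $1$ for $c>c^\star$, and to $\Pp(N(0,\tau^2)\le0)=1/2$ for $c=c^\star$. The last value is $F(0)$, because
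\[
U_T=\frac{\sqrt T(S_T-c^\star)}{\sqrt{V_T}\,\bigl(\sqrt{S_T}+\sqrt{c^\star}\bigr)}\dto N\Bigl(0,\frac{\tau^2}{4vc^\star}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:cond}]
Along a subsequence, $\lambda/T^2\to\ell\in(0,\infty)$, so $\mathcal C$ has the law of $\ell Q(\xi)$. Write $\xi=\Sigma_W^{1/2}Z$ with $Z\sim N(0,I_R)$ independent of $W$. Then
\[
\log\bigl(\ell Q(\xi)\bigr)=\log\|Z\|+\log\bigl(\ell Q(\Sigma_W^{1/2}Z/\|Z\|)\bigr)
\]
is a sum of two independent terms. The first has density proportional to $\exp(Rs-e^{2s}/2)$, which is bounded, continuous and positive. Convolution preserves these properties, so $\mathcal C$ has a continuous positive density on $(0,\infty)$.

Since $(S_T,C_T)\dto(c^\star,\mathcal C)$, the first claim follows from \eqref{eq:crit}. For the same reason, the inner limit in the second claim equals
\[
\frac{\Pp(\mathcal C\ge c^\star,\ |\mathcal C-c|<\eta)}{\Pp(|\mathcal C-c|<\eta)} .
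\]
Once $\eta<|c-c^\star|$, this ratio is $0$ for $c<c^\star$ and $1$ for $c>c^\star$. For $c=c^\star$ it tends to $1/2$ as $\eta\downarrow0$, because the density is continuous and positive at $c^\star$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Arnold, M. C., \& Reinschl\"ussel, T. (2024a). \emph{Information-enriched selection of stationary and non-stationary autoregressions using the adaptive Lasso}. arXiv:2402.16580, version dated October 12, 2026.

Arnold, M. C., \& Reinschl\"ussel, T. (2024b). \emph{Bootstrap adaptive Lasso solution path unit root tests}. arXiv:2409.07859.

Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society, 12}, 788--792.

Brockwell, P. J., \& Davis, R. A. (1991). \emph{Time series: Theory and methods} (2nd ed.). Springer.

Cavaliere, G., \& Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica, 88}, 2547--2574.

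Hannan, E. J., \& Heyde, C. C. (1972). On limit theorems for quadratic functions of discrete time series. \emph{Annals of Mathematical Statistics, 43}, 2058--2066.

Herwartz, H., \& Siedenburg, F. (2010). A new approach to unit root testing. \emph{Computational Economics, 36}, 365--384.

Ibragimov, I. A. (1963). A central limit theorem for a class of dependent random variables. \emph{Theory of Probability and Its Applications, 8}, 83--89.

Kock, A. B. (2016). Consistent and conservative model selection with the adaptive Lasso in stationary and nonstationary autoregressions. \emph{Econometric Theory, 32}, 243--259.

Park, J. Y., \& Phillips, P. C. B. (1988). Statistical inference in regressions with integrated processes: Part 1. \emph{Econometric Theory, 4}, 468--497.

Phillips, P. C. B., \& Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics, 20}, 971--1001.

P\"otscher, B. M., \& Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference, 139}, 2775--2790.

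Reichold, K., \& Schneider, U. (2025). \emph{Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors}. arXiv:2510.07204.

Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{Journal of the American Statistical Association, 101}, 1418--1429.

\endgroup
\end{document}
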